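# Community Detection in Networks using only the Histogram of Graph Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sparse stochastic block model whose blocks all have expected degree $\lambda$, and let $\mu$ be the second largest modulus of an eigenvalue of its mean matrix. To leading order, its distances are those of an Erdős–Rényi graph. We ask whether the communities can still be detected when we are told only how many pairs of vertices lie at each distance. They can, whenever the Kesten–Stigum condition $\mu^2>\lambda$ holds. A bounded number of these counts gives a consistent test and a consistent estimate of $\mu$. For two symmetric blocks, this is the same threshold as for an observer of the whole graph. We also find how far out the histogram must be read by a linear statistic. The average distance has a different threshold. Communities raise it by $n^{2\log_\lambda\mu-2+o(1)}$, which exceeds its standard deviation when $\mu^4>\lambda^3$ and is negligible against it when $\mu^4<\lambda^3$.

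## 1 Introduction

Bhattacharyya and Bickel [3] proposed finding the communities of a network from its matrix of graph distances. Studies of large networks seldom report that matrix. They report its histogram, known as the distance distribution or *hop plot* [8], or only its mean, the average path length. A histogram cannot assign vertices to communities. It might still reveal that communities exist, and this is what we mean by detection. There are two goals.

- **Algorithmic goal:** from the number of pairs at each distance, decide whether the network has communities and estimate their strength.
- **Theoretical goal:** determine how strong the communities must be for this to work.

We assume that all blocks have the same expected degree $\lambda$. Otherwise the counts at distances one and two already separate the model from an Erdős–Rényi graph.

### 1.1 Algorithms

The closest methods for bounded-degree block models are the following.

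1. *Cycle counts.* Mossel, Neeman and Sly [10] test for two communities, and estimate the parameters, above the Kesten–Stigum threshold $\mu^2=\lambda$.
2. *Spectral methods on distances.* The method of [3] uses the full distance matrix. Stephan and Massoulié [13] and Abbe et al. [1] reach the threshold with matrices that record which pairs lie at, or within, distance $c\log n$ for small $c$.
3. *Distances to reference vertices.* Reittu et al. [11] cluster such distances and conjecture that their method reaches the threshold.

All of these need either the graph itself or the identity of the pair behind each distance.

### 1.2 Theoretical Goal

Earlier work suggests that the histogram carries no information on communities.

- Typical finite distances are $(1+o(1))\log_\lambda n$, whatever the types of the endpoints [5].
- In a related model, Jackson [7] shows that homophily leaves the average distance asymptotically unchanged.
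- In the finer approximation of Barbour and Reinert [2], the types enter through limits of branching process martingales. With equal degrees, these limits have the same law as in the Erdős–Rényi case. See [9] for other approximations.
- The heuristic of [11] predicts opposite corrections of order $n^{\log_\lambda\mu-1}$ within and between blocks. They cancel when all pairs are pooled.

A first-order separation of the blocks is asserted in [3]. Its proof assumes $\|T_K\|<\min_a\pi_aK_{aa}$, which cannot hold because $\|T_K\|\ge\pi_aK_{aa}$. We use no result of [3].

We show that there are three regimes.

- **(a) $\mu^2<\lambda$.** For two symmetric blocks, no test is consistent, even with the whole graph. This is due to [10].
- **(b) $\lambda<\mu^2<\lambda^{3/2}$.** The histogram detects the communities, but their effect on its mean is negligible against the noise.
- **(c) $\mu^2>\lambda^{3/2}$.** The average distance alone detects them, if $\lambda$ is known.

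### 1.3 Contributions and Outline

We know of no earlier result on detection from the histogram or its mean. Communities reduce the number of pairs within distance $k$ by about $\mu^{2k}$. Near the threshold this is far below the fluctuations of that number. Our main estimate shows that a fixed linear filter across consecutive values of $k$ removes nearly all of the fluctuation and keeps the signal.

Section 2 defines the model and Section 3 the algorithm. Section 4 states and proves the theorems. Section 5 applies them to planted partitions, and Section 6 discusses their limits. The lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Stochastic Block Model

The graph $G$ has $n$ vertices, with independent types $\sigma_v\in\{1,\dots,Q\}$ of law $\pi$. Given the types, each edge $uv$ is present independently with probability $K_{\sigma_u\sigma_v}/n$. The vector $\pi$ and the symmetric matrix $K$ are fixed. We assume:

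- **(C1)** $\pi_a>0$ and $K_{ab}>0$ for all $a,b$.
- **(C2)** $\sum_bK_{ab}\pi_b=\lambda>1$ for all $a$.

The operator $(Tx)_a=\sum_bK_{ab}\pi_bx_b$ is self-adjoint on $L^2(\pi)$. Let its eigenvalues be $\lambda,\mu_2,\dots,\mu_Q$, with orthonormal eigenfunctions $1,\phi_2,\dots,\phi_Q$. Put
$$\mu=\max_{r\ge2}|\mu_r|<\lambda,\qquad \nu=\max(\mu,\sqrt\lambda),\qquad \theta=\log_\lambda\nu\in[\tfrac12,1),\qquad L=\lceil\log_\lambda n\rceil .$$
The Erdős–Rényi graph $G(n,\lambda/n)$ is the case $Q=1$, $\mu=0$. We mark it by a subscript, as in $\mathbb E_0$ and $\operatorname{Var}_0$.

Our data are $n$ and the cumulative histogram
$$N_k=\#\{(u,v):u\ne v,\ d(u,v)\le k\}.$$
Let $N_\infty$ be the number of ordered pairs of distinct connected vertices, and $W$ the sum of their distances. The *average distance* is $\bar d=W/N_\infty$, taken to be $0$ if $G$ has no edges.

We write $\tilde O(x)$ for a quantity of absolute value at most $x(\log n)^C$. Constants $c,C>0$ do not depend on $n$ or $k$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$.

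### 2.2 Branching Process

Let $Z_j$ be a Galton–Watson process with Poisson($\lambda$) offspring, and let $\varphi(t)=1-e^{-\lambda t}$, with iterates $\varphi^j$. Then $\mathbb E(1-t)^{Z_j}=1-\varphi^j(t)$. For $t>0$ the iterates converge to the survival probability $\rho$. Iterating $1/\varphi(t)\le1+1/(\lambda t)$ gives
$$\varphi^j(t)\ge c\min(1,\lambda^jt).\tag{1}$$

Put $\lambda_*=\varphi'(\rho)=\lambda e^{-\lambda\rho}=\lambda(1-\rho)$. The logarithmic mean of $\lambda$ and $\lambda_*$ equals $1$, and it exceeds their geometric mean. Hence
$$\lambda_*<1/\lambda.\tag{2}$$

### 2.3 Known Results

The *symmetric two-block model* has $\pi=(\frac12,\frac12)$, $K_{11}=K_{22}=a$ and $K_{12}=b$. Thus $\lambda=(a+b)/2$ and $\mu_2=(a-b)/2$.

**Theorem 2.1** ([10]). *If $(a-b)^2<2(a+b)$, this model and $G(n,\lambda/n)$ are mutually contiguous, and $(a,b)$ cannot be estimated consistently.*

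## 3 Algorithm

Fix $\kappa\in(0,1)$ and put $m=\lceil6/(1-\kappa)\rceil$.

1. Set $\hat\lambda=N_1/n$ and $k=\lfloor\kappa\log n/\log\hat\lambda\rfloor$.
2. Expand $\hat F(z)=\prod_{j=0}^m(z-\hat\lambda^j)^3=\sum_s\hat f_sz^s$.
3. Compute $\hat Y_i=\sum_s\hat f_sN_{i+s}$ for $i=k$ and $i=k+1$.
4. Declare that there are communities if $|\hat Y_k|>n^{(1+\kappa)/2}e^{\sqrt{\log n}}$.
5. In that case, output $\hat\mu^2=\hat Y_{k+1}/\hat Y_k$ and $\hat\Psi=-\hat Y_k/(\hat F(\hat\mu^2)\hat\mu^{2k})$.

We make three observations.

(a) The algorithm reads $N_1$ and $3m+5$ consecutive counts. It does not need to know $\lambda$, $Q$, $\pi$ or $K$.

(b) Step 3 is the classical annihilating filter of Prony's method and Richardson extrapolation. It removes the sequences $k\mapsto\lambda^{jk}$. The Kesten–Stigum condition places $\mu^2$ strictly between the roots $\lambda$ and $\lambda^2$, so $\mu^{2k}$ survives.

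(c) As in [10], the signal comes from cycles. Here they have length about $2k$, and they are seen only because a pair joined by two short paths is counted once.

## 4 Theory

The analysis has two parts.

I. The mean and variance of the filtered histogram up to distance $\kappa L$. We use moments of subgraph counts, as in [4, 10].

II. The average distance, which involves the whole histogram. We use threshold constructions in the style of Sellke [12], and the Efron–Stein inequality [6].

### 4.1 Results of Part I

For $x^2>\lambda$, define
$$\Psi(x)=\frac{x^6}{2(x-1)^2(x^2-\lambda)^2}.$$

**Theorem 4.1.** *The following hold uniformly for $1\le k\le\kappa L+O(1)$.*

*(i) The expected counts satisfy*
$$\mathbb E_0N_k-\mathbb EN_k=\sum_{r\ge2:\ \mu_r^2>\lambda}\Psi(\mu_r)\mu_r^{2k}+\tilde O\big(\lambda^k+\mu^{2k}\lambda^k/n\big).$$

*(ii) Let $F(z)=\sum_sf_sz^s$ be a fixed polynomial divisible by $F_0(z)=\prod_{j=0}^m(z-\lambda^j)^2$, and let $Y_k=\sum_sf_sN_{k+s}$. Then*
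$$\mathbb E_0Y_k=\tilde O(\lambda^k),\qquad \operatorname{Var}Y_k=\tilde O\big(n\lambda^k+\mu^{4k}/n\big).$$

Since $\mathbb EN_k$ has order $n\lambda^k$, the first term of the variance is what one would get if all pairs were independent.

**Theorem 4.2.** *Under $G(n,\lambda/n)$, the algorithm declares communities with probability tending to $0$.*

*Suppose instead that $\mu^2>\lambda$, and choose $\kappa$ in the nonempty interval $(\frac1{4\theta-1},1)$. Then the algorithm declares communities with probability tending to $1$. Moreover, for some $c>0$,*
$$\hat\mu^2=\mu^2+O_P(n^{-c}),\qquad \hat\Psi=\Psi_*+O_P(n^{-c}),\qquad\text{where }\Psi_*=\sum_{r:|\mu_r|=\mu}\Psi(\mu_r).$$

No linear statistic can work at a smaller depth, in the following sense.

**Theorem 4.3.** *Let $k=\lfloor\kappa L\rfloor$. Let $Z$ range over the statistics $\sum_{u\ne v}f(d(u,v))$, where $f\ne0$ is supported on $\{1,\dots,k\}$ and may depend on $n$. Then*
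$$\sup_Z\frac{|\mathbb EZ-\mathbb E_0Z|}{\sqrt{\operatorname{Var}_0Z}}\le n^{((4\theta-1)\kappa-1)/2+o(1)},$$
*with equality if $\mu^2>\lambda$.*

#### 4.1.1 Sketch of Analysis of Part I

Inclusion–exclusion writes $N_k$ as a signed count of unions of short paths. In the unions of large weight, each path has one long piece that belongs to no other path. Lengthening these pieces takes us from $k$ to $k+1$ and multiplies the weight by a power of $\lambda$, so the filter cancels such unions. The cancellation persists when two unions overlap in a small tree. A linear algebra argument shows that all other overlaps are negligible.

### 4.2 Results of Part II

**Theorem 4.4.**

*(i) If $\mu^2>\lambda$, then $\mathbb E\bar d-\mathbb E_0\bar d=n^{2\theta-2+o(1)}$. In particular it is positive for large $n$. If $\mu^2\le\lambda$, it is $\tilde O(1/n)$.*

*(ii) $\operatorname{Var}\bar d=\tilde O(1/n)$ in both models, and $\operatorname{Var}_0\bar d\ge c/n$.*

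*Consequently, if $\mu^4>\lambda^3$, the test that rejects when $\bar d>\mathbb E_0\bar d+n^{-1/2}e^{\sqrt{\log n}}$ has both error probabilities tending to $0$. If $\mu^4<\lambda^3$, then $|\mathbb E\bar d-\mathbb E_0\bar d|=o\big(\sqrt{\operatorname{Var}_0\bar d}\big)$.*

#### 4.2.1 Sketch of Proof of Part II

By Jensen's inequality, a ball whose types are unbalanced grows more slowly than a balanced ball of the same size. We couple the two models so that this comparison holds along the whole exploration. The delay is quadratic in the imbalance, which gives the upper bound in (i). Part I gives the lower bound. For (ii), we show that one new edge changes about $n$ distances.

### 4.3 Results on Unions of Paths

A *$k$-diagram* is a graph $U$ with an ordered pair of distinct roots, which is a union of paths of length at most $k$ between the roots. We call such paths *short*. Write $v(U)$ and $e(U)$ for the numbers of vertices and edges, and $g=e(U)-v(U)+1$.

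Add the short paths one at a time. Each later path that brings a new edge increases $g$, so $U$ is a union of at most $g+1$ short paths. Hence its *defect*
$$\delta=(g+1)k-e(U)$$
is nonnegative. We use three counting facts.

- There are at most $2^g$ paths between the roots, since they lie in one coset of the cycle space over $\mathbb F_2$.
- Suppressing the non-root vertices of degree two leaves at most $3g+1$ edges. So there are at most $(\log n)^{C(g+1)}$ diagrams with given $g$ and $O(\log n)$ edges.
- For the same reason, a diagram with $g<m$ has $\tilde O(1)$ connected subgraphs, each with $O(1)$ automorphisms.

Write $K=\lambda(1+R)$, so that $R_{ab}=\sum_{r\ge2}(\mu_r/\lambda)\phi_r(a)\phi_r(b)$. For any graph $U$, put
$$w(U)=n^{v(U)}(\lambda/n)^{e(U)},\qquad t(U)=\mathbb E\prod_{xy\in E(U)}(1+R_{\sigma_x\sigma_y}).$$
If $X_U$ counts the embeddings of $U$ in $G$, then
$$\mathbb EX_U=\frac{(n)_{v(U)}}{n^{v(U)}}\,w(U)\,t(U).$$
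The first factor is $1+\tilde O(1/n)$ when $v(U)=O(\log n)$. By (C2), trees have $t=1$, so connected graphs have $t\le C^g$. With $\eta=\lambda^k/n=O(n^{\kappa-1})$, a $k$-diagram has weight
$$w(U)=n\lambda^k\eta^g\lambda^{-\delta}.\tag{3}$$

Inclusion–exclusion over the short paths gives $N_k=\sum_U\alpha_k(U)X_U$. The sum is over isomorphism classes of $k$-diagrams, and
$$\alpha_k(U)=\frac1{\operatorname{aut}(U)}\sum_{\mathcal P}(-1)^{|\mathcal P|-1}.$$
Here $\mathcal P$ runs over the sets of short paths with union $U$, and automorphisms fix the roots. Let $\tilde N_k$ be the part of the sum with $g<m$. It has $\tilde O(1)$ terms, with bounded coefficients.

**Lemma 4.5.** *For $k\le\kappa L+O(1)$ and large $n$, $\|N_k-\tilde N_k\|_2\le1/n$.*

**Lemma 4.6.** *Let $U$ be a $k$-diagram with $\delta<k$.*

*(a) It has exactly $g+1$ short paths. For each of them, the edges that belong to no other short path form a subpath, which we call its strand. A strand has length at least $k-\delta$, and its interior vertices have degree two in $U$. Every cycle contains at least two strands.*

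*(b) Let $U^{(s)}$ be obtained by lengthening every strand by $s\ge0$. For each $\delta\le k-2$, the map $U\mapsto U^{(s)}$ is a bijection from $k$-diagrams of defect $\delta$ to $(k+s)$-diagrams of defect $\delta$. It satisfies*
$$\alpha_{k+s}(U^{(s)})=\alpha_k(U),\qquad w(U^{(s)})=\lambda^{(g+1)s}w(U).$$

*(c) Let $H$ be a tree with $e(H)\le k-\delta-2$. Every copy of $H$ in $U^{(s)}$ is induced, and the number of embeddings of $H$ in $U^{(s)}$ is an affine function of $s$.*

**Lemma 4.7.** *Let $H$ be a subgraph of a $k$-diagram $U$, with $q\ge1$ components. If $H$ is not a tree and $\lambda^k\le n$, then*
$$w(U)^2/w(H)\le\lambda^{2k}n^{-(q-2)_+}.$$

**Lemma 4.8.** *Let $U$ be a $k$-diagram with $g<m$ and $\delta<k$, and let $H$ be empty or a subtree of $U$. Define a function $\varepsilon_{U,H}$ of the types on $H$ by*
$$1+\varepsilon_{U,H}=\mathbb E\Big[\prod_{xy\in E(U)\setminus E(H)}(1+R_{\sigma_x\sigma_y})\ \Big|\ (\sigma_x)_{x\in V(H)}\Big].$$
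*Then $\varepsilon_{U,H}=O\big((\nu/\lambda)^{2(k-\delta)-e(H)}\big)$, and $\varepsilon_{U,H}=0$ if $g=0$.*

The proofs are in Appendices A1–A4.

### 4.4 Proofs of Theorems 4.1–4.3

#### 4.4.1 Proof of Theorem 4.1

By Lemma 4.5 we may replace $N$ by $\tilde N$ throughout.

**Part (i).** Up to an error $\tilde O(\lambda^k)$,
$$\mathbb E\tilde N_k-\mathbb E_0\tilde N_k=\sum_U\alpha_k(U)w(U)(t(U)-1).$$
The terms with $g=0$ vanish.

Let $g\ge2$. If $\delta<k$, then (3) and Lemma 4.8 give
$$w(U)|t(U)-1|\le C\nu^{2k}\eta^{g-1}(\lambda/\nu^2)^\delta\le C\eta\nu^{2k}.$$
If $\delta\ge k$, the same final bound follows from (3) alone. These terms fit within the stated error.

A diagram with $g=1$ consists of a stem of length $i\ge0$, two parallel arcs of lengths $p_1,p_2\ge1$, and a second stem of length $j\ge0$. The constraints are $(p_1,p_2)\ne(1,1)$ and $i+j+\max(p_1,p_2)\le k$. It has
$$\alpha_k=-1/\operatorname{aut}(U),\qquad w\,(t-1)=\lambda^{i+j}\sum_{r\ge2}\mu_r^{p_1+p_2}.$$
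With $l=i+j$, these diagrams contribute
$$-\frac12\sum_{r\ge2}\sum_{l=0}^{k-1}(l+1)\lambda^l\Big[\Big(\sum_{p=1}^{k-l}\mu_r^p\Big)^2-\mu_r^2\Big].$$
If $\mu_r^2\le\lambda$, the $r$th term is $\tilde O(\lambda^k)$. Otherwise the bracket equals $\mu_r^{2(k-l)+2}/(\mu_r-1)^2+O(\lambda^{k-l})$. Since $\sum_{l\ge0}(l+1)x^l=(1-x)^{-2}$, the $r$th term is then $-\Psi(\mu_r)\mu_r^{2k}+\tilde O(\lambda^k)$. This proves (i).

**The mean in (ii).** Diagrams with $g=0$ contribute $n\sum_{l=1}^{k+s}\lambda^l+\tilde O(\lambda^k)$ to $\mathbb E_0\tilde N_{k+s}$. The filter removes the main term, because $F(1)=F(\lambda)=0$.

Diagrams with $g\ge1$ and $\delta>k-2$ have weight $O(\lambda^k)$ by (3). By Lemma 4.6(b), the others fall into families $(U^{(s)})_s$. Each family contributes $\alpha_k(U)w(U)F(\lambda^{g+1})=0$, up to $\tilde O(\lambda^k)$.

**The variance in (ii).** Expand the variance as
$$\sum_{s,s'}\sum_{U_1,U_2}f_sf_{s'}\,\alpha_{k+s}(U_1)\,\alpha_{k+s'}(U_2)\operatorname{Cov}(X_{U_1},X_{U_2}).$$
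We have $X_{U_1}X_{U_2}=\sum X_U$, summed over all *gluings*, that is, partial bijections between the two vertex sets. Here $U$ is the glued graph. Let $H$ be the graph of common vertices and common edges. Then
$$w(U)=w(U_1)w(U_2)/w(H).$$
A gluing in which $H$ has $q\ge1$ components is specified by $q$ isomorphisms between connected subgraphs. So there are at most $(\log n)^{Cq}$ such gluings. Each has $g(U)\le g_1+g_2+q-1$, and hence $t(U)\le C^q$.

*Case 1: $H$ is empty.* We combine this gluing with $-\mathbb EX_{U_1}\mathbb EX_{U_2}$, using
$$(n)_{v_1+v_2}-(n)_{v_1}(n)_{v_2}=n^{v_1+v_2}\big(-v_1v_2/n+\tilde O(n^{-2})\big).$$
The main terms sum to $-1/n$ times a square, so they can be dropped from an upper bound. The errors sum to $\tilde O(\lambda^{2k})$.

*Case 2: $H$ is nonempty and not a tree.* We have $w(U)\le\max_iw(U_i)^2/w(H)$. By Lemma 4.7, the total is at most
$$\sum_{q\ge1}(\log n)^{Cq}\lambda^{2k}n^{-(q-2)_+}=\tilde O(\lambda^{2k}).$$

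*Case 3: $H$ is a tree.* Put $j=\delta_1+\delta_2+e(H)$. By (3),
$$w(U)=O\big(n\lambda^{2k-j}\eta^{g_1+g_2}\big).$$
Gluings with $j>k-2$ therefore contribute $\tilde O(n\lambda^k)$. In the others we replace $\mathbb EX_U$ by $w(U)t(U)$, at a total cost of $\tilde O(\lambda^{2k})$.

Let $\langle\cdot\rangle$ denote the average over the types on $H$, with the probability density $\prod_{E(H)}(1+R)$. Writing $\varepsilon_i=\varepsilon_{U_i,H}$, we have
$$t(U)=\langle1+\varepsilon_2\rangle+\langle\varepsilon_1\rangle+\langle\varepsilon_1\varepsilon_2\rangle .$$

The first term depends only on the pair $H\subset U_2$. Fix that pair and $s'$. By Lemma 4.6(b), $U_1=V^{(s)}$ for a $k$-diagram $V$, which we also fix. By Lemma 4.6(c), the gluings are exactly the embeddings of $H$ in $V^{(s)}$, and their number has the form $c_0+c_1s$. The sum over $s$ is then a multiple of
$$\sum_sf_s(c_0+c_1s)\lambda^{(g_1+1)s}.$$
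This is zero, because $\lambda^{g_1+1}$ is a double root of $F$. The second term cancels in the same way, with $U_1$ and $U_2$ exchanged.

The third term vanishes unless $g_1,g_2\ge1$. In that case Lemma 4.8 gives
$$w(U)|\langle\varepsilon_1\varepsilon_2\rangle|\le Cn\lambda^{2k-j}\eta^2(\nu/\lambda)^{4k-2j}=C\,\frac{\nu^{4k}}n\Big(\frac\lambda{\nu^2}\Big)^j\le C\,\frac{\nu^{4k}}n .$$

Adding the three cases, and using $\lambda^{2k}\le n\lambda^k$, proves the bound. ∎

#### 4.4.2 Proof of Theorem 4.2

By (C2) the edge indicators are pairwise independent, so $\hat\lambda=\lambda+O_P(n^{-1/2})$. With high probability, $k$ is therefore one of boundedly many integers $\kappa L+O(1)$. We may treat it as deterministic.

Put $d_j=\hat\lambda^j-\lambda^j$. Coefficientwise,
$$\hat F(z)=F_0(z)\prod_{j=0}^m(z-\lambda^j-3d_j)+O_P(1/n).$$
Since $\mathbb EN_{k+s}=O(n\lambda^k)$, the remainder contributes $O_P(\lambda^k)$ to $\hat Y_k$. The main term is a combination of the fixed polynomials $z^iF_0(z)$, with coefficients that converge at rate $n^{-1/2}$. Apply Theorem 4.1 and Chebyshev's inequality to each of these polynomials.

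Under $G(n,\lambda/n)$, this gives $\hat Y_k=\tilde O(n^{(1+\kappa)/2})$ with high probability, which proves the first claim.

Under the block model, $\mu^{2k}$ has order $n^{2\theta\kappa}$. Our choice of $\kappa$ means that $2\theta\kappa>(1+\kappa)/2$. All error terms are thus polynomially smaller than $\mu^{2k}$, and
$$\hat Y_i=-\Psi_*\,\mu^{2i}\prod_{j=0}^m(\mu^2-\lambda^j)^3\,\big(1+O_P(n^{-c})\big),\qquad i=k,k+1.$$
The product is nonzero because $\lambda<\mu^2<\lambda^2$. The remaining claims follow, with a smaller $c$, since $k=O(\log n)$. ∎

#### 4.4.3 Proof of Theorem 4.3

The statistics $Z$ are the linear combinations of $N_1,\dots,N_k$. If $\mu^2>\lambda$, take the filter $F_0$, placed so that it ends at $k$. By Theorem 4.1, its mean shifts by order $\mu^{2k}$ and its null variance is $\tilde O(n\lambda^k)$. This gives the lower bound.

For the upper bound, let $p=\lambda/n$ and let $A_e$ be the indicator of the edge $e$. For $j\le k$ define
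$$\chi_j=\frac1{n\lambda^j}\sum_P\prod_{e\in P}\frac{A_e-p}{1-p},$$
where $P$ runs over the unoriented paths of length $j$ in the complete graph. Under the null, the $\chi_j$ are centred and orthogonal, with variances $O(1/(n\lambda^j))$.

The covariance of the product indexed by $P$ with the indicator of a given copy of $U$ is $p^{e(U)}$ if that copy contains $P$, and is $0$ otherwise. An $i$-diagram with $g\ge1$ has weight at most $\lambda^{2i}$. Together with Lemma 4.5, this gives
$$M_{ij}:=\operatorname{Cov}_0(N_i,\chi_j)=M^0_{ij}+\tilde O(\lambda^{2i-j}/n),\qquad M^0_{ij}=\sum_{l=0}^{i-j}(l+1)\lambda^l,$$
for $i,j\le k$, an empty sum being zero.

Use the norm $\max_i|y_i|\nu^{-2i}$ on $\mathbb R^k$. The matrix $M^0$ is lower triangular Toeplitz with symbol $(1-z)^{-1}(1-\lambda z)^{-2}$. Its inverse is banded and has bounded norm. The norm of $M-M^0$ is
$$\tilde O\Big(\frac1n\max_{i\le k}(\lambda/\nu)^{2i}\sum_{j\le k}(\nu^2/\lambda)^j\Big)=\tilde O(\lambda^k/n)=o(1).$$
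So $M^{-1}$ exists and has bounded norm.

By Theorem 4.1(i), $\Delta_i=\mathbb EN_i-\mathbb E_0N_i=\tilde O(\nu^{2i})$. Hence $y=M^{-1}\Delta$ satisfies $y_j=\tilde O(\nu^{2j})$. Put $\chi=\sum_jy_j\chi_j$. Then for every $Z$,
$$\mathbb EZ-\mathbb E_0Z=\operatorname{Cov}_0(Z,\chi),\qquad \operatorname{Var}_0\chi=\tilde O\big(\nu^{4k}/(n\lambda^k)\big).$$
The Cauchy–Schwarz inequality completes the proof. ∎

### 4.5 Results on Neighborhood Exploration

For a vertex $u$, let $\Gamma_k(u)$ and $B_k(u)$ be the sphere and the ball of radius $k$, and let $b_k=b_k(u)=|B_k(u)|$. Let $n\pi_ax_k(a)$ be the number of vertices of type $a$ in the ball. Its *imbalance* is $y_k=x_k-(b_k/n)\mathbf 1$, which we measure in $L^2(\pi)$.

Put $\omega=\lceil\log^8n\rceil$, $D=3\omega$ and $\tau=\min\{k:b_k\ge\omega\}$. If $\tau$ is finite, then $\tau\le\omega$. Fix $\beta\in(\lambda_*,1)$.

**Lemma 4.9.** *W.o.p., statements (a)–(c) hold for every $u$ with $\tau<\infty$, and (d) holds.*

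*(a) $c\min(n,\lambda^j)\le b_{\tau+j}\le C\omega\lambda^j$ for all $j\ge0$.*

*(b) $\lambda(1-b_{\tau+j}/n)\le\beta$ for $j\ge L$.*

*(c) $n\|y_{\tau+j}\|^2$ is $\tilde O(\nu^{2j}/n)$ for $j\le L$, and $\tilde O(n^{2\theta-1}\beta^{j-L}+1)$ for $j\ge L$.*

*(d) All finite distances are at most $D$. If $i,j\le D$ and $i+j+1<d(u,v)\le\infty$, then $b_i(u)b_j(v)=\tilde O(n)$.*

**Lemma 4.10.** *Uniformly for $k\le D$,*
$$-n(\log n)^C\le\mathbb E_0N_k-\mathbb EN_k\le n^{2\theta}(\log n)^C.$$
*Moreover, $\mathbb E_0N_D-\mathbb EN_D=\tilde O(n)$.*

**Lemma 4.11.** *$\operatorname{Var}W$ and $\operatorname{Var}N_\infty$ are $\tilde O(n^3)$, and $\mathbb EN_\infty\ge cn^2$.*

The proofs are in Appendices A5–A7.

### 4.6 Proof of Theorem 4.4

**Upper bound on the variance.** Let $d^*=\mathbb EW/\mathbb EN_\infty$, which is $\tilde O(1)$. Since $W=\bar dN_\infty$,
$$\bar d-d^*=\frac{W-d^*N_\infty}{\mathbb EN_\infty}+(\bar d-d^*)\Big(1-\frac{N_\infty}{\mathbb EN_\infty}\Big).$$
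We have $\bar d\le D$ w.o.p., and $\bar d\le n$ always. So Lemma 4.11 gives $\|\bar d-d^*\|_2=\tilde O(n^{-1/2})$, the upper bound in (ii). Taking expectations in the same identity and using Cauchy–Schwarz gives $\mathbb E\bar d=d^*+\tilde O(1/n)$.

**The mean.** W.o.p., $N_\infty=N_D$ and $W=\sum_{k=0}^{D-1}(N_D-N_k)$. By the last assertion of Lemma 4.10,
$$\mathbb E\bar d-\mathbb E_0\bar d=\frac1{\mathbb EN_\infty}\sum_{k<D}(\mathbb E_0N_k-\mathbb EN_k)+\tilde O(1/n).$$
By the same lemma this is $\tilde O(n^{2\theta-2})$, and each summand is at least $-n(\log n)^C$.

Suppose $\mu^2>\lambda$, and take $\kappa\in(\frac1{2\theta},1)$. By Theorem 4.1(i), the summand at $k=\lfloor\kappa L\rfloor$ is at least $cn^{2\theta\kappa}$. This dominates all the negative contributions. Letting $\kappa\uparrow1$ proves (i).

**Lower bound on the variance.** Work in $G(n,\lambda/n)$. Call a set of three vertices a *site* if it induces a path, has exactly one edge to the rest of the graph, and lies in a component of size at least $\rho n/2$.

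With high probability, the graph outside a given triple has a component of that size. The triple is then a site with probability at least $cn^{-2}$. So the expected number of sites is at least $cn$.

Distinct sites are disjoint. Indeed, if two met, the one edge leaving each would end in the other, and their union would be a component with at most five vertices.

Replace the path inside a site by any of the three paths on the same vertices. This preserves the probability of the graph, the components and the set of sites. Given everything else, the paths inside the sites are therefore independent and uniform.

These choices leave $N_\infty$ unchanged and affect $W$ additively. For a site in a component $\mathcal C$, the value of $W$ is larger by $2(|\mathcal C|-3)$ when the outgoing edge leaves from an end of the path than when it leaves from the middle. As $N_\infty\le n^2$, each site adds at least $cn^{-2}$ to the conditional variance of $\bar d$. Hence $\operatorname{Var}_0\bar d\ge c/n$.

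Finally, $2\theta-2>-\frac12$ exactly when $\mu^4>\lambda^3$. The consequences follow from (i), (ii) and Chebyshev's inequality. ∎

## 5 Application

### 5.1 Two Symmetric Blocks

Since $\Psi(\mu)\ne\Psi(-\mu)$, the estimate $\hat\Psi$ determines the sign of $a-b$. Theorems 2.1, 4.2 and 4.4 give the following.

**Corollary 5.1.** *Consider the symmetric two-block model with $a,b>0$ and $a+b>2$.*

- *If $(a-b)^2>2(a+b)$, a bounded number of entries of the cumulative histogram give a consistent test against $G(n,\lambda/n)$, and consistent estimates of $a$ and $b$.*
- *If $(a-b)^2<2(a+b)$, neither is possible even from the whole graph.*
- *The signal-to-noise ratio of the average distance tends to infinity if $(a-b)^4>2(a+b)^3$, and to zero if $(a-b)^4<2(a+b)^3$.*

For example, the following models both have $\lambda=4$. The exponents are rounded.

| $(a,b)$ | Critical depth | Increase in $\mathbb E\bar d$ | Above the noise of $\bar d$? |
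|---|---|---|---|
| $(7,1)$ | $0.46\log_4n$ | $n^{-0.42}$ | yes |
| $(6.5,1.5)$ | $0.61\log_4n$ | $n^{-0.68}$ | no |

### 5.2 The Number of Blocks

Take $Q$ equal blocks, with $K$ equal to $a$ on the diagonal and $b<a$ elsewhere. Then $\mu_2=\dots=\mu_Q=\mu$, so $\Psi_*=(Q-1)\Psi(\mu)$. Above the Kesten–Stigum threshold, the histogram therefore also determines the number of blocks. With high probability, $Q$ is the integer nearest to $1+\hat\Psi/\Psi(\hat\mu)$, where $\Psi$ is evaluated with $\hat\lambda$ in place of $\lambda$.

## 6 Conclusion

For two symmetric blocks, forgetting which pair has which distance does not change the detection threshold. Keeping only the average distance moves the point at which signal exceeds noise from $\mu=\lambda^{1/2}$ to $\mu=\lambda^{3/4}$. Above the Kesten–Stigum threshold, communities raise the expected average distance, whether they are assortative or not.

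The negative statements in Theorems 4.3 and 4.4 concern signal-to-noise ratios. They do not exclude arbitrary nonlinear tests based on the same data. We do not settle the boundary case $\mu^4=\lambda^3$. The results are asymptotic, and the filter is far too long for networks of practical size.

## Appendix: Proofs of the Lemmas

### A1. Proof of Lemma 4.5

Fix $u\ne v$, and let $I$ be the contribution of this pair to $N_k-\tilde N_k$. Then $I=0$ unless $G$ contains a diagram rooted at $(u,v)$ with $g\ge m$. In that case it contains one that is a union of at most $m+1$ short paths.

Also, $|I|$ is at most a constant times the number of diagrams at $(u,v)$ with $g<m$. Each of these is a union of at most $m$ short paths. So $I^2$ is at most a constant times the number of $(3m+1)$-tuples of short $u$–$v$ paths whose union has $g\ge m$.

Such a union has $O(\log n)$ edges and arises from at most $2^{g(3m+1)}$ tuples. By (3), the expected number of its copies at $(u,v)$ is at most $C^g\eta^{g+1}$. Hence
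$$\mathbb EI^2\le\sum_{g\ge m}\big((\log n)^C\eta\big)^{g+1}=\tilde O(\eta^{m+1})=o(n^{-6}).$$
Now sum over the pairs, using the triangle inequality in $L^2$. ∎

### A2. Proof of Lemma 4.6

Let $u,v$ be the roots. Let $\mathcal Z$ be the $\mathbb F_2$-space of edge sets of $U$ whose set of odd-degree vertices is empty or $\{u,v\}$. It has dimension $g+1$.

(a) Take a minimal family of short paths covering $U$. Each member has a *private* edge, lying on no other member, so the family is linearly independent in $\mathcal Z$. Since $e(U)>gk$, it has exactly $g+1$ members $P_0,\dots,P_g$, and it is a basis. Each $P_i$ has at least $e(U)-gk=k-\delta$ private edges. Every element of $\mathcal Z$ contains all the private edges of $P_i$ or none.

Suppose a vertex $z$ lies on $P_i$ between two private edges, and also on $P_j$ with $j\ne i$. Then $P_i[u,z]+P_j[z,v]\in\mathcal Z$ contains exactly one of those two edges, a contradiction. So the private edges of $P_i$ form a subpath whose interior vertices have degree two.

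A cycle is a sum of a positive even number of the $P_i$, so it contains at least two strands.

Any further $u$–$v$ path has the form $P=\sum_{i\in S}P_i$ with $|S|\ge3$. An edge of $\bigcup_{i\in S}P_i$ outside $P$ lies on at least two of these paths. Therefore
$$e(U)\le(g+1-|S|)k+\tfrac12\big(|S|k+e(P)\big).$$
This gives $e(P)\ge|S|k-2\delta>k$. So the $P_i$ are the only short paths, and $\alpha_k(U)=(-1)^g/\operatorname{aut}(U)$.

(b) Lengthening the strands adds $s$ to each $P_i$, and preserves $g$ and the defect. Conversely, in a $(k+s)$-diagram of defect $\delta\le k-2$, the strands have length at least $s+2$. Shortening them by $s$ leaves a simple graph, which is a $k$-diagram. By (a) the strands are determined by the diagram, so the two operations are mutually inverse. Automorphisms permute the strands and preserve their lengths, so $\operatorname{aut}$ is unchanged. The two formulas follow.

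(c) The girth is at least $2(k-\delta)>e(H)+1$, so copies of $H$ are induced.

An embedding that is not contained in the interior of a strand meets each strand in at most two end segments, of total length at most $e(H)$. Strands have length at least $e(H)+2$, so the number of these embeddings does not depend on $s$.

Embeddings into the interior of a strand exist only if $H$ is a path. For a strand of length $l+s$, their number is $\operatorname{aut}(H)(l+s-1-e(H))$, which is affine in $s$. ∎

### A3. Proof of Lemma 4.7

Let $g'=e(H)-v(H)+q$ be the dimension of the cycle space of $H$, so that $g'\le g$. We claim that
$$2e(U)-e(H)\le\big(2g-g'+2-\mathbf 1_{g'\ge1}\big)k.\tag{4}$$

Consider the linear map on $\mathcal Z$ that restricts an edge set to $E'=E(U)\setminus E(H)$. Its kernel contains the cycle space of $H$.

Choose a family $\mathcal A$ of short paths whose restrictions form a basis for the span of the restrictions of all short paths. Extend it by a family $\mathcal B$ of short paths to a basis for the span of all short paths. Then
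$$|\mathcal A|\le g+1-g',\qquad|\mathcal A|+|\mathcal B|\le g+1.$$
A spanning family covers every edge that occurs in its span. So $\mathcal A$ covers $E'$, and $\mathcal A\cup\mathcal B$ covers $E(U)$. Thus
$$2e(U)-e(H)=e(U)+|E'|\le(2|\mathcal A|+|\mathcal B|)k.$$
This proves (4), unless $g'\ge1$, $|\mathcal A|=g+1-g'$ and $|\mathcal B|=g'$.

In that case the kernel is exactly the cycle space of $H$, so a path $P\in\mathcal B$ has nonzero restriction. By the exchange property of bases, there is $P'\in\mathcal A$ such that $(\mathcal A\setminus\{P'\})\cup\{P\}$ also covers $E'$. List $\mathcal A$, then $\mathcal B$, then $\mathcal A\setminus\{P'\}$ again. These $2g-g'+1$ paths cover $E(H)$ at least once and $E'$ at least twice. This proves (4).

Now
$$w(U)^2/w(H)=n^{2-q-(2g-g')}\lambda^{2e(U)-e(H)}.$$
If $q\ge2$, then (4) bounds this by $n^{2-q}\lambda^{2k}\eta^{2g-g'}$. If $q=1$, then $1\le g'\le g$, and (4) bounds it by $n\lambda^k\eta^{2g-g'}\le\lambda^{2k}$. ∎

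### A4. Proof of Lemma 4.8

Expand the product as $\sum_S\prod_{xy\in S}R_{\sigma_x\sigma_y}$, over the subsets $S$ of $E(U)\setminus E(H)$. The kernel $R$ has mean zero in each variable. So $S$ contributes nothing if it has a vertex of degree one outside $H$.

Cut $E(U)\setminus E(H)$ into paths at the roots, at the vertices of degree at least three, and at the vertices of $H$. Since $H$ is connected or empty, there are $O(1)$ pieces. Every contributing $S$ is a union of pieces. Averaging over the interior types of a piece of length $l$, with end types $a,b$, gives
$$\sum_{r\ge2}(\mu_r/\lambda)^l\phi_r(a)\phi_r(b).$$
So there are $O(1)$ contributing sets, and each contributes $O((\nu/\lambda)^{|S|})$.

After contracting $H$, a nonempty contributing $S$ has at most one vertex of degree one. Hence $S\cup E(H)$ contains a cycle of $U$. This is impossible if $g=0$. Otherwise Lemma 4.6(a) gives $|S|\ge2(k-\delta)-e(H)$. ∎

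### A5. Proof of Lemma 4.9

Write $\ell=\log n$. For a vertex set $B$, put
$$h_a(B)=-\sum_{w\in B}\log(1-K_{a\sigma_w}/n),\qquad\text{so that}\quad h_a(B_k)=(Tx_k)_a+O(b_k/n^2).$$
Give each $v\ne u$ an independent standard exponential threshold. By lack of memory, we can generate the balls as follows: $B_{k+1}$ consists of $u$ and all $v$ whose threshold is at most $h_{\sigma_v}(B_k)$.

The numbers $h_a(B)$ depend only on the type counts of $B$, which take at most $(n+1)^Q$ values. For each value, the number of $v$ of type $a$ with threshold at most $h_a(B)$ is binomial, with mean $O(|B|)$. Bernstein's inequality and a union bound give, w.o.p. and for all $k$,
$$x_{k+1}(a)=1-e^{-(Tx_k)_a}+O(\ell^2\sqrt{b_k}/n).\tag{5}$$
A further union bound covers all $u$.

**(a) and (b).** By (5), $b_\tau\le C\omega$. By (C1), $(Tx_k)_a\ge cb_k/n$. So for $k\ge\tau$, the error in (5) is a relative error $O(\ell^{-2})$. Thus $b_{k+1}\le\lambda(1+C\ell^{-2})b_k$. This gives the upper bound in (a) for $j\le L$, and for larger $j$ it is trivial.

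Let $z_k=\min_ax_k(a)$. Then $z_{\tau+1}\ge c\omega/n$, and $z_{k+1}\ge(1-C\ell^{-2})\varphi(z_k)$ for $k\ge\tau$. Since $\varphi$ is increasing and concave,
$$z_{\tau+1+j}\ge(1-o(1))\,\varphi^j(c\omega/n)\qquad(j\le L).$$
With (1) and the monotonicity of the balls, this gives the lower bound in (a).

By (1), the iterate is bounded below by a positive constant once $j\ge L-\log_\lambda\omega$. The number of further iterations up to $L-1$ tends to infinity. Hence $z_{\tau+j}\ge\rho-o(1)$ for all $j\ge L$. Since $\lambda(1-\rho)<\beta$, this gives (b).

**(c).** The norm $\|y_k\|$ is the standard deviation of $x_k$ under $\pi$. That of $Tx_k$ is at most $\nu\|y_k\|$. On $[\lambda z_k,\infty)$, the function $1-e^{-t}$ has Lipschitz constant $e^{-\lambda z_k}$. So (5) gives
$$\|y_{k+1}\|\le\nu e^{-\lambda z_k}\|y_k\|+\tilde O(\sqrt{b_k}/n).$$
We have $\|y_\tau\|=\tilde O(1/n)$ and $\sqrt{b_{\tau+j}}=\tilde O(\nu^j)$. Hence $\|y_{\tau+j}\|=\tilde O(\nu^j/n)$ for $j\le L$. For $j\ge L$, the multiplier is at most $\beta$ and the additive term is $\tilde O(n^{-1/2})$. This proves (c).

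**(d).** Reveal the types, the spheres around $u$ up to radius $i$, and those around $v$ up to radius $j$. If the two balls are disjoint, no pair in $\Gamma_i(u)\times\Gamma_j(v)$ has been examined. If there are more than $n\ell^2$ such pairs, then by (C1) the probability that none is an edge is at most $e^{-c\ell^2}$.

Take a union bound over $u,v,i,j$, and sum over the smaller radii. W.o.p., $d(u,v)>i+j+1$ implies
$$b_i(u)b_j(v)\le(i+1)(j+1)n\ell^2.$$
Suppose $u$ and $v$ both have finite $\tau$. By (a), their balls of radius $\omega+L$ have size at least $cn$, so $d(u,v)\le2(\omega+L)+1\le D$. All other components have fewer than $\omega$ vertices. ∎

### A6. Proof of Lemma 4.10

We use a second threshold construction, in which a type is drawn only when its vertex is reached. Put $t_{-1}=0$ and
$$t_k=-\log\sum_a\pi_ae^{-h_a(B_k)}.$$
Condition on $B_0,\dots,B_k$ and on the types in $B_k$. Each outside vertex then joins $B_{k+1}$ independently, with probability $1-e^{-(t_k-t_{k-1})}$. The types of those that join are independent, with a law determined by the past. So we may take
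$$b_{k+1}=1+\mathcal N(t_k),$$
where $\mathcal N(t)$ counts how many of $n-1$ independent standard exponential variables are at most $t$. The types are drawn using independent auxiliary variables.

**A common upper bound.** We have
$$t_k=\lambda b_k/n-\log\sum_a\pi_ae^{-(Ty_k)_a}+O(b_k/n^2).$$
The vector $Ty_k$ is bounded and has mean zero. So the logarithm lies between $0$ and $C\|y_k\|^2$. Let $\lambda^+=\lambda+C_0/n$, with $C_0$ large enough for both models. Then
$$0\le\gamma_k:=\lambda^+b_k/n-t_k\le C\big(\|y_k\|^2+b_k/n^2\big).\tag{6}$$

Define $b_0^*=1$, $t_k^*=\lambda^+b_k^*/n$ and $b_{k+1}^*=1+\mathcal N(t_k^*)$. The law of this process is the same in both models. By induction, $b_k^*\ge b_k$ and $t_k^*\ge t_k$.

**The initial phase.** While $b_k<\omega$, (6) gives $\gamma_k\le C\omega^2/n^2$. Let $\mathcal E$ be the event that no exponential variable falls in the set
$$\bigcup_{1\le i<\omega}\big[\lambda^+i/n-C\omega^2/n^2,\ \lambda^+i/n\big].$$
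This set has length $\tilde O(n^{-2})$. So $\mathcal E^c$ has probability $\tilde O(1/n)$, and contributes $\tilde O(1)$ to $\mathbb E(b_k^*-b_k)$.

On $\mathcal E$, we have $b_k^*=b_k$ for all $k\le\tau$. Conditionally on $\mathcal E$, the $n-1$ variables are still independent, with hazard rate at most $1+1/n$. Lemma 4.9 still holds w.o.p.

**The recursion.** Let
$$r_j=\mathbb E\big[(b^*_{\tau+j}-b_{\tau+j})\mathbf 1_{\tau<\infty}\mid\mathcal E\big],\qquad\text{so that } r_0=0.$$
Consider the filtration generated by $\mathcal N$, with the auxiliary variables known at time zero. Each $t_{k+1}$ is at least $t_k$ and is known at time $t_k$. So the $t_k$ are bounded stopping times, and likewise the $t_k^*$. The event $\{\tau=i\}$ is known at time $t_{i-1}$.

Between $t_k$ and $t_k^*$, the intensity of $\mathcal N$ is at most $(1+1/n)(n-b_{k+1})$. Optional stopping on each event $\{\tau=i\}$ gives
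$$r_{j+1}\le\Big(1+\frac1n\Big)\,\mathbb E\Big[\Big(1-\frac{b_{\tau+j+1}}n\Big)\Big(\lambda^+(b^*_{\tau+j}-b_{\tau+j})+n\gamma_{\tau+j}\Big)\mathbf 1_{\tau<\infty}\ \Big|\ \mathcal E\Big].$$
By (6) and Lemma 4.9,
$$r_{j+1}\le\begin{cases}(\lambda+O(1/n))\,r_j+\tilde O(\nu^{2j}/n),&j<L,\\[2pt](\beta+O(1/n))\,r_j+\tilde O(n^{2\theta-1}\beta^{j-L}+1),&L\le j\le D.\end{cases}$$
Since $\nu^2\ge\lambda$, it follows that $r_j=\tilde O(n^{2\theta-1})$ for all $j\le D$, and $r_j=\tilde O(1)$ for $\omega\le j\le D$.

A finite $\tau$ is at most $\omega$, so
$$0\le\mathbb E(b_k^*-b_k)\le\tilde O(1)+\sum_{j=(k-\omega)_+}^kr_j.$$
This is $\tilde O(n^{2\theta-1})$ for $k\le D$, and $\tilde O(1)$ for $k=D$. In the Erdős–Rényi case $\theta=\frac12$, so it is $\tilde O(1)$ for every $k\le D$. The lemma now follows from
$$\mathbb E_0N_k-\mathbb EN_k=n\big[\mathbb E(b_k^*-b_k)-\mathbb E_0(b_k^*-b_k)\big].\qquad∎$$

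### A7. Proof of Lemma 4.11

**Step 1: a variance inequality.** For a function $Z$ of the graph, put $\nabla_{xy}Z=Z(G+xy)-Z(G)$. We claim that
$$\operatorname{Var}Z\le\frac Cn\sum_{x\ne y}\mathbb E(\nabla_{xy}Z)^2.\tag{7}$$
The Efron–Stein inequality over the edges gives this bound for $\mathbb E\operatorname{Var}(Z\mid\sigma)$.

Changing the type of $x$ multiplies the conditional law of $G$ by a density $\Lambda$ that depends only on the edges at $x$. By (C1), $\mathbb E[\Lambda^2\mid\sigma]\le(1+C/n)^n=O(1)$. The resulting change in $\mathbb E[Z\mid\sigma]$ is $\mathbb E[(\Lambda-1)(Z-Z')\mid\sigma]$, where $Z'$ is the average of $Z$ over the edges at $x$.

By Cauchy–Schwarz and Efron–Stein, the square of this change is at most $\frac Cn\sum_y\mathbb E[(\nabla_{xy}Z)^2\mid\sigma]$. Efron–Stein over the types now bounds $\operatorname{Var}\mathbb E[Z\mid\sigma]$, and (7) follows.

**Step 2: slowly growing balls.** Let $\zeta_u$ be the last $k$ with $\Gamma_k(u)\ne\emptyset$ and $b_k(u)<\omega$. Put $\xi_u=\min(n,\lambda^{\zeta_u})$. We claim that
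$$\mathbb E\Big(\sum_u\xi_u\Big)^2=\tilde O(n^2).\tag{8}$$

For the Galton–Watson process of Section 2.2,
$$\mathbb P(0<Z_j<\omega)\le C\,\mathbb E\big[(1-1/\omega)^{Z_j}\mathbf 1_{Z_j>0}\big]=C\big(\varphi^j(1)-\varphi^j(1/\omega)\big).$$
By (2), there is $\rho'<\rho$ such that $\varphi'\le1/\lambda$ on the invariant interval $[\rho',1]$. By (1), the orbit of $1/\omega$ enters this interval within $\log_\lambda\omega+O(1)$ steps. The probability is therefore $O(\omega\lambda^{-j})$. Summing over $j\le L$ shows that the analogue of $\xi_u$ for this process has mean $\tilde O(1)$.

In $G$, the variable $\xi_u$ is determined by a breadth-first search from $u$, stopped once at least $\omega$ vertices have been found. W.o.p. this search finds at most $2\omega$ vertices.

While $O(\omega)$ vertices have been found, the others have independent types with law $\pi(1+\tilde O(1/n))$. By (C2), each number of new neighbors is binomial, with $n-O(\omega)$ trials and success probability $(\lambda+\tilde O(1/n))/n$. This law is within $\tilde O(1/n)$ of Poisson($\lambda$) in total variation. So the search can be coupled with the Galton–Watson process, with failure probability $\tilde O(1/n)$. As $\xi_u\le n$, we get $\mathbb E\xi_u=\tilde O(1)$.

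The same coupling applies to a second search, from a vertex $v$ not found by the first, because it meets the first search with probability $\tilde O(1/n)$. For the at most $2\omega$ vertices already found, use $\xi_v\le n$. Given the first search, $\sum_v\xi_v$ thus has conditional mean $\tilde O(n)$ w.o.p. This proves (8).

The coupling also gives $\mathbb P(\tau<\infty)\ge\rho-o(1)$. With Lemma 4.9(a), this yields $\mathbb EN_\infty\ge cn^2$.

**Step 3: the effect of one edge.** Let $Z$ be $W$ or $N_\infty$. Both are at most $n^3$, so we may work on the event of Lemma 4.9. Put
$$J_x=\sum_{i\le D}\ \sum_{u\in\Gamma_i(x)}\frac1{b_i(u)}.$$

Adding $xy$ affects the pair $(u,v)$ only if $d(u,v)>d(u,x)+1+d(y,v)$, or the same holds with $x$ and $y$ exchanged. In the first case Lemma 4.9(d) gives
$$b_{d(u,x)}(u)\,b_{d(v,y)}(v)=\tilde O(n),$$
and the second case is symmetric. Each affected pair changes $Z$ by at most $2D+1$. Therefore
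$$\nabla_{xy}Z=\tilde O(nJ_xJ_y).$$

By Lemma 4.9(a), $|\Gamma_i(x)|=\tilde O(\min(n,\lambda^i))$ for every $x$. It also gives $b_i(u)\ge c\min(n,\lambda^i)/\xi_u$ whenever $\Gamma_i(u)\ne\emptyset$. By Cauchy–Schwarz,
$$\begin{aligned}\sum_xJ_x^2&\le(D+1)\sum_{i\le D}\sum_x|\Gamma_i(x)|\sum_{u\in\Gamma_i(x)}b_i(u)^{-2}\\&\le\tilde O(1)\sum_{i\le D}\sum_u\min(n,\lambda^i)\frac{|\Gamma_i(u)|}{b_i(u)^2}\ \le\ \tilde O(1)\sum_u\xi_u .\end{aligned}$$
Inserting these bounds in (7) and using (8) gives
$$\operatorname{Var}Z\le\tilde O(n)\,\mathbb E\Big(\sum_u\xi_u\Big)^2=\tilde O(n^3).\qquad∎$$
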